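# Causal Misperceptions and Common Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker who fits a directed acyclic graph (DAG) to data is usually thought to rule out the truth a priori. I ask when his belief is instead the exact posterior expectation of the objective distribution, given the statistics he measures. For finitely many finite-valued variables, one full-support prior achieves this for all perfect DAGs at once, and no imperfect DAG can be added. The prior regards the data as a finite population in which every correlation is a coincidence. With infinitely many binary variables that are treated symmetrically and are closed under negation and conjunction, every prior that serves all perfect DAGs has this form. Even without closure, a three-node chain forces any two such variables to be independent, perfectly correlated, or distributed with rational probabilities. Under a full-support common prior and exogenous data, one perfect DAG outperforms another ex ante in every decision problem exactly when its skeleton contains the other's. Finally, for any DAG in which the action has no causes, one prior over environments can serve at two interior action frequencies only if the perceived consequences of actions almost surely coincide at both.

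## 1 Introduction

Economists distinguish sharply between agents who lack information and agents who have the wrong model. The former can share a prior that includes the truth, and Blackwell's theorem ranks them. The latter are assumed to exclude the truth, and each excludes it in his own way. This paper asks where the boundary runs in the Bayesian-network model of Spiegler (2016).

In that model, a decision maker (DM) faces a distribution $p$ over variables $x=(x_1,\dots,x_n)$. His type is a DAG $R$. He measures the distribution of each $x_i$ conditional on its perceived causes $x_{R(i)}$, and adopts the belief

$$p_R(x)=\prod_{i=1}^n p(x_i\mid x_{R(i)}). \tag{1}$$

The usual Bayesian justification gives him a prior concentrated on the distributions that are consistent with $R$ (Esponda and Pouzo (2016)). Different types then have different dogmatic priors. Nor is there an evident sense in which one is more rational than another: Spiegler shows that no incomplete DAG dominates another across all distributions and payoffs.

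I consider a different reading. All agents share one prior over $p$, with full support. A DAG only specifies which statistics an agent looks up. Can (1) be the exact posterior expectation of $p$, for many DAGs simultaneously?

*An example: The dieter as a Bayesian*

In Spiegler's Dieter's Dilemma, dieting $a$ and health $h$ are independent. A chemical level $c$ is abnormal exactly for unhealthy non-dieters. Suppose the population consists of four people, one for each pair $(a,h)$. A DM with the DAG $a\to c\to h$ concludes from (1) that dieting raises the probability of good health from $\frac13$ to $\frac23$.

Now consider a Bayesian who has no causal model and regards all four-person databases as equally likely. He sees the same two tables, for $(a,c)$ and for $(c,h)$. They reveal that the person with the abnormal level is an unhealthy non-dieter. Of the other three, two diet and one is unhealthy, but the tables do not say which one.

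With probability $\frac23$ it is a dieter, and then half of each group is healthy. With probability $\frac13$ it is the non-dieter, and then all dieters and no others are healthy. The Bayesian's forecasts are therefore $\frac13$ without dieting and $\frac23$ with it. He makes exactly the dieter's mistake.

The paper determines how far this equivalence extends, and what it commits us to.

*Common priors*

A DAG is *perfect* if any two parents of a node are linked. The example's prior treats all correlations as accidents of matching in a finite population. I call such priors *coincidence priors*. By a classical property of contingency tables, each of them rationalizes all perfect DAGs, and some have full support. In contrast, every imperfect DAG is incompatible, under every full-support prior, with a type whose only error is to overlook one variable's links (Proposition 2).

*The prior is forced*

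Finite populations may look like a device of the construction. The central result is that they are a consequence of Bayesian consistency (Proposition 3). Take infinitely many binary variables and a prior that treats them symmetrically. If it rationalizes just the dieter's three-node chain, then every pair with a correlation other than $0$ or $\pm1$ has rational probabilities. If it rationalizes all perfect DAGs, and the variables are closed under negation and conjunction, it is a coincidence prior. Under these assumptions, a Bayesian who always follows (1) for perfect DAGs must believe that he faces finitely many equally weighted cases, whose attributes were matched at random.

*Ranking causal models*

A common prior restores a ranking of types when the data are exogenous. Among perfect DAGs, adding links weakly raises the ex ante payoff in every decision problem. An imperfect DAG loses to the empty DAG in some decision problem, whatever the full-support prior (Proposition 4).

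*Equilibrium effects*

The distinctive prediction of Spiegler's model is that the DM's evaluation of an action can depend on how often it is taken. For every DAG, I show that this dependence is exactly what prevents one prior over environments from rationalizing him at all action frequencies (Proposition 5). The dieter can be Bayesian at either of two dieting rates, but not with the same prior.

## 2 The Modeling Framework

Let $N=\{1,\dots,n\}$ and $X=X_1\times\cdots\times X_n$. Each $X_i$ is finite and has at least two elements. For $p\in\Delta(X)$ and $S\subseteq N$, let $p_S$ be the marginal over $x_S$.

### 2.1 Beliefs

Given a DAG $R$ over $N$, let $R(i)$ be the set of parents of $i$, and call $R(i)\cup\{i\}$ its *family*. The *skeleton* of $R$ is its set of links, ignoring direction. A *clique* is a set of pairwise linked nodes. Thus, $R$ is perfect if every $R(i)$ is a clique. The words "earlier" and "last" refer to a fixed ordering in which parents precede their children.

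The DM's *evidence* $e_R(p)$ consists of the $n$ tables $p(x_i\mid x_{R(i)})$. A row whose conditioning event has zero probability is left blank. His belief $p_R$ is given by (1), with blank rows replaced by the uniform distribution. Hence $p_R$ is a function of $e_R(p)$, and it is continuous at strictly positive $p$.

**Lemma 1** *If $R$ is perfect, then $e_R(p)$ and the marginals of $p$ over the cliques of $R$ determine each other.*

**Proof.** Families are cliques, so the clique marginals determine the tables. Conversely, every clique lies in the family of its last node. In particular, a non-empty $R(i)$ lies in an earlier family. By induction, the tables determine all family marginals, and hence all clique marginals. ■

### 2.2 Priors

A *prior* is a Borel probability measure $\mu$ over $\Delta(X)$. It has *full support* if every non-empty open set has positive probability.

**Definition 1** *A prior $\mu$ **rationalizes** $R$ if, almost surely,*

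$$E_\mu[\,p\mid e_R(p)\,]=p_R. \tag{2}$$

*It is a **common prior** for a set of DAGs if it rationalizes each of them.*

Equivalently, let the DM choose a bounded bet $b:X\to\mathbb R$ as a measurable function of his evidence. If the bet is always fair under $p_R$, then its objective value $\sum_x p(x)b(x)$ must have zero expectation under $\mu$. This requirement is linear in $\mu$, so mixtures of rationalizing priors are rationalizing.

A single type, taken in isolation, always passes the test.

**Proposition 1** *Every DAG is rationalized by some full-support prior.*

Proofs that do not appear in the text are in the Appendix. The test acquires force when one prior must serve several types, several sets of variables, or several action frequencies.

**Definition 2** *A **coincidence prior** is generated as follows. Draw a finite number $T$ of records and, for each variable, a list of $T$ values. These draws may have any joint distribution. Then shuffle the lists uniformly and independently, and use them as the columns of a database. Let $p$ be the empirical distribution of its $T$ rows.*

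For example, give every $T\ge1$ positive probability and draw all entries independently and uniformly. Every $p$ with rational probabilities then has positive probability. This coincidence prior has full support.

## 3 Illustrations

### 3.1 Two Types Who Cannot Share a Prior

Let all three variables take values in $\{-1,1\}$. Suppose $x_1,x_2$ have zero means and correlation $\rho\in(-1,1)$, and write

$$E(x_3\mid x_1,x_2)=b_0+b_1x_1+b_2x_2+b_{12}x_1x_2.$$

The true mean of $x_3$ is $m=b_0+\rho b_{12}$.

The first DM has the imperfect DAG $1\to3\leftarrow2$. He estimates this mean by $b_0$, so he considers the bet $b_0(x_3-b_0)$ fair. Its objective value is $b_0(m-b_0)$.

The second DM links $1$ and $2$ and leaves $3$ isolated. He knows $\rho$ and $m$, and he considers the bet $m(x_3-m)/(1+\rho x_1x_2)$ fair. Its objective value is $m(b_0-m)$.

Each bet uses only its owner's evidence. Yet their values sum to $-(\rho b_{12})^2$. The pair never gains and typically loses, which is impossible for Bayesians with a common prior.

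### 3.2 One Chain and Many Variables

Now let a DM apply the chain $i\to j\to k$ to many triples of standardized binary variables. He estimates the correlation $\rho_{ik}$ by $\rho_{ij}\rho_{jk}$. One might expect his errors to cancel across triples. However,

$$\sum_{i,k}\rho_{ij}\rho_{jk}\,(\rho_{ik}-\rho_{ij}\rho_{jk})=E\Big[\operatorname{Var}\Big(\sum_i\rho_{ij}x_i\,\Big|\,x_j\Big)\Big]\ \ge 0.$$

For a Bayesian, each term with distinct $i,j,k$ has zero prior expectation. With many variables, the remaining terms are a negligible fraction of the total. The average of $\rho_{ij}x_i$ over $i$ must therefore become a function of $x_j$ alone. This strong restriction is the source of the discreteness in Proposition 3.

## 4 General Analysis

### 4.1 Common Priors

Let $O_z$ be a DAG that is fully connected on $N-\{z\}$ and leaves $z$ isolated. It is perfect, and its belief is $p(x_{-z})p(x_z)$.

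**Proposition 2**

*(i) Every coincidence prior rationalizes every perfect DAG.*

*(ii) If $R(z)$ is not a clique, then $R$ and $O_z$ have no full-support common prior.*

*Consequently, a set of DAGs that contains $O_1,\dots,O_n$ has a full-support common prior if and only if all its members are perfect.*

**Proof of (i).** Let $R$ be perfect, and number the nodes so that parents come first. Condition on $T$ and on the count tables $t(x_i,x_{R(i)})$ of all families. Given $T$, the probability of a database depends only on its one-variable counts. The conditional distribution is therefore uniform over the databases that match the tables.

Build such a database one column at a time. Suppose columns $1,\dots,i-1$ match their tables. The set $R(i)$ is empty or lies in an earlier family, so exactly $t(s)$ rows have $x_{R(i)}=s$. The number of ways to fill column $i$ is thus

$$\prod_s\frac{t(s)!}{\prod_{c\in X_i}t(c,s)!}.$$

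This number does not depend on the earlier columns. Hence a uniformly random matching database is obtained by choosing each successive column uniformly among the admissible ones.

Given the earlier columns, a row with $x_{R(i)}=s$ receives $x_i=c$ with probability $t(c,s)/t(s)=p(c\mid s)$. Every row therefore has distribution $p_R$. Since $p$ is the empirical distribution of the rows, its conditional expectation is $p_R$. Finally, $e_R(p)$ is a function of the count tables and determines $p_R$. Iterated expectations give (2). ■

### 4.2 Which Priors Are Possible?

In this sub-section there are infinitely many variables $x_1,x_2,\dots$, each with values in $\{0,1\}$. A prior is the distribution of a random probability measure $p$ over $\{0,1\}^{\mathbb N}$. Definition 2 applies with infinitely many columns.

A prior is *symmetric* if it is invariant to finite permutations of the variables. The realized $p$ need not be symmetric. A symmetric prior rationalizes a DAG with $n$ nodes if (2) holds for the marginal over some, and hence any, $n$ variables.

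A prior is *rich* if, almost surely, for all $i,j$ some variable equals $1-x_i$ and some variable equals $x_ix_j$. Equality of variables means equality with $p$-probability one. Richness says that whenever two attributes are recorded, so are their negations and their conjunction.

Finally, call a variable *active* under $p$ if it has non-zero covariance with some other variable.

**Proposition 3** *Let $\mu$ be a symmetric prior over infinitely many binary variables.*

*(i) Suppose $\mu$ rationalizes $1\to2\to3$. Then, almost surely:*

- *each inactive variable is independent of all the others jointly;*
- *each active variable is equal to infinitely many others;*
- *any two variables are independent, or have correlation $\pm1$, or have a joint distribution with rational probabilities.*

*(ii) Suppose $\mu$ rationalizes all perfect DAGs. Then, almost surely, every finite set of active variables has a joint distribution with rational probabilities.*

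*(iii) Suppose $\mu$ is rich. Then it rationalizes all perfect DAGs if and only if it is a coincidence prior.*

Part (i) implies that no symmetric prior under which $p_{\{1,2\}}$ has a density rationalizes the chain. In part (iii), the hypotheses mention neither a finite population, nor equal weights, nor random matching. All three are derived.

The hypotheses are consistent. The prior described after Definition 2 is symmetric, and it is rich because every possible column appears almost surely. Richness cannot simply be dropped from (iii): certainty that all variables are independent coins with the same irrational bias rationalizes every DAG.

The proof turns the observation of Section 3.2 into the statement that each centered variable is an eigenvector of a compact operator. Each active variable then belongs to a finite collection of events. Condition (2) makes its conditional probabilities the values of zero-sum games with $0$–$1$ payoffs, and such values are rational.

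### 4.3 Ranking Causal Models

Return to finitely many variables. A *decision problem* is a finite action set $A$ and a payoff $u:A\times X\to\mathbb R$. As in Section 4.3 of Spiegler (2016), the data are exogenous. Type $R$ chooses an action $a_R$ that is optimal under $p_R$, and breaks ties by any measurable function of his evidence. His ex ante payoff is

$$V_\mu(R)=E_\mu\sum_x p(x)\,u(a_R,x).$$

Say that $R$ *dominates* $R'$ under $\mu$ if $V_\mu(R)\ge V_\mu(R')$ in every decision problem.

**Proposition 4**

*(i) Let $R$ be perfect and rationalized by $\mu$. Then $R$ dominates every DAG whose families are cliques in $R$.*

*(ii) Let $\mu$ be a full-support common prior for two perfect DAGs $R$ and $R'$. Then $R$ dominates $R'$ if and only if the skeleton of $R$ contains that of $R'$.*

*(iii) Under no full-support prior does an imperfect DAG dominate the empty DAG.*

Together with Proposition 2, part (i) has a reading that involves no subjective prior. Fix any decision problem, any database size and any one-variable frequencies. Sum the DM's payoff over all databases with these features. This sum weakly increases whenever we pass from a perfect DAG to a perfect DAG with a larger skeleton. Additional links can hurt in particular databases, but the losses are always offset elsewhere in the same finite class.

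### 4.4 Equilibrium Effects

Now let $x_1=a$ be the DM's action, write $x=(a,y)$, and assume $R(1)=\varnothing$. An *environment* $K$ specifies the true probabilities $K(y\mid a)$. A strictly positive action frequency $\alpha$ generates the data $(\alpha K)(a,y)=\alpha(a)K(y\mid a)$. The DM perceives the environment as

$$K_R^\alpha(y\mid a)=(\alpha K)_R(y\mid a).$$

A prior over environments *rationalizes $R$ at $\alpha$* if the induced distribution of $\alpha K$ rationalizes $R$.

At a single rational $\alpha$, the previous results apply. Take a coincidence prior whose action column has frequencies $\alpha$. It rationalizes all perfect DAGs at $\alpha$. Proposition 4(i) ranks their choices, because the payoff from $a$ is the expectation of $u(x)\mathbf 1\{x_1=a\}/\alpha(a)$ under the data. A second frequency changes the conclusion.

**Proposition 5** *Let $R$ be any DAG with $R(1)=\varnothing$.*

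*(i) If a prior rationalizes $R$ at two strictly positive frequencies $\alpha$ and $\beta$, then $K_R^\alpha=K_R^\beta$ almost surely.*

*(ii) Let $\mathcal K$ be a non-empty set of strictly positive environments. Some prior whose support contains $\mathcal K$ rationalizes $R$ at every strictly positive frequency if and only if, for each $K\in\mathcal K$, the belief $K_R^\alpha$ does not depend on $\alpha$.*

When $\mathcal K$ consists of the environments consistent with a true DAG, the condition in (ii) is Spiegler's *consequentialist rationality*, restricted to positive distributions. He introduced it as the condition under which personal equilibrium reduces to maximization. Proposition 5 shows that it is also the condition for Bayesian consistency across action frequencies.

In the Dieter's Dilemma, the perceived effect of dieting varies strictly with its frequency. By part (i), no prior that gives this environment positive probability rationalizes the dieter at two interior dieting rates.

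## 5 Relation to Other Concepts

*Perfect DAGs*

The closest earlier results are Spiegler (2017, 2020). The first derives the beliefs of perfect DAGs from a procedure for extrapolating from partial data. The second shows that perfect DAGs are exactly those that never distort one-variable marginals. Ambuehl, Bhui and Thysen (2026) survey this literature. The distortion of marginals, reproduced in Lemma 2(b), is an input to Propositions 2(ii) and 4(iii). The positive results here concern all events and all decision problems, including those in which a perfect DAG errs.

*Maximum entropy and contingency tables*

For perfect $R$, the belief $p_R$ is the maximum-entropy extension of the clique marginals (Hájek et al. (1992)). Maximum entropy arises as a large-sample limit of conditioning (Van Campenhout and Cover (1981)), although exact agreement with Bayes' rule can force degenerate priors (Friedman and Shimony (1971)).

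The counting argument for Proposition 2(i) is not new. It belongs to the theory of exact tests for decomposable models (Sundberg (1975), Lauritzen (1996)). What I add is its use as a common prior, the resulting ranking, and the converses. Proposition 3 is similar in spirit to Geiger and Heckerman's (1997) characterization of the Dirichlet prior. Their assumption is independence of parameters, and their conclusion is a prior with a density.

*Bayesian rationalization and welfare*

Bayesian rationalization is permissive when the modeler is free to choose the agent's perception of his signals (Shmaya and Yariv (2016)). Here the DAG fixes the signal. Testing common priors by bets follows Morris (1994) and Samet (1998), and the last step of Proposition 2(ii) is a standard agreement argument in the spirit of Aumann (1976). Once a common prior is available, Proposition 4(i) is Blackwell's (1953) argument. Frick, Iijima and Ishii (2024) rank learning biases by a different criterion, their performance after many signals.

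## 6 Concluding Remarks

The results separate two kinds of causal misperception. With fixed data, the errors of perfect DAGs can all be attributed to limited information under one prior. This includes the dieter's reverse causation. Neglecting the link between two causes of one variable cannot be accommodated alongside them. Equilibrium effects cannot be accommodated by a prior over environments that is the same across action frequencies.

The analysis has limits. The ranking is ex ante, under a rationalizing prior, and does not compare personal equilibria. Proposition 3 assumes binary variables and symmetry over an infinite list. For a fixed $n\ge3$, I have not determined whether the perfect DAGs have a common prior with a density. Nor do I classify the sets of DAGs that contain an imperfect member but omit some of the types $O_z$.

## Appendix: Proofs

**Proposition 1**

Fix a strictly positive $p$, with tables $k_i$. A strictly positive distribution $r$ has these tables if and only if

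$$r(x_i,x_{R(i)})=k_i(x_i\mid x_{R(i)})\,r(x_{R(i)})\quad\text{for all } i \text{ and } x. \tag{3}$$

These equations are linear in $r$, and both $p$ and $p_R$ satisfy them. So does $p'=p_R-\varepsilon(p-p_R)$, which is strictly positive for small $\varepsilon>0$.

Give $p$ probability $\varepsilon/(1+\varepsilon)$ and give $p'$ the rest. Under this prior the evidence is constant and the mean is $p_R$, so (2) holds. Mix these priors, with positive weights, over a countable dense set of $p$. ■

**Two test distributions**

For each $l$, fix a non-zero function $\chi_l:X_l\to[-1,1]$ whose values sum to zero. For distinct $i,j,z$, define the strictly positive distributions

$$p^{ij}=\frac{1+\frac12\chi_i\chi_j}{|X|},\qquad p^{ijz}=p^{ij}\cdot\Big(1+\tfrac12\chi_i\chi_j\chi_z\Big).$$

**Lemma 2** *Suppose $i$ and $j$ are not linked in $R$.*

*(a) At $p=p^{ij}$, the marginals of $p$ and $p_R$ over $(x_i,x_j)$ differ.*

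*(b) If $i,j\in R(z)$, then at $p=p^{ijz}$ the marginals of $p$ and $p_R$ over $x_z$ differ.*

**Proof.** Under $p^{ij}$, every variable is uniform and independent of its parents in $R$. Hence $p_R$ is uniform, which gives (a).

Under $p^{ijz}$, the same is true of all nodes earlier than $z$. The DM therefore regards $x_i,x_j$ as independent and uniform. The table of $z$ is $(1+\frac12\chi_i\chi_j\chi_z)/|X_z|$, so he regards $x_z$ as uniform. Its true marginal is $(1+\frac14 v_iv_j\chi_z)/|X_z|$, where $v_l>0$ is the average of $\chi_l^2$. ■

**Proposition 2(ii)**

Suppose $\mu$ rationalizes $R$ and $O_z$. Fix $c\in X_z$, and let $s$ range over the values of $x_{R(z)}$. Write

$$m=p(x_z=c),\qquad f=p_R(x_z=c),\qquad q(s)=p_R(x_{R(z)}=s).$$

Type $R$ observes whether $p(s)=0$, since the corresponding row is blank. By (2),

$$E[q(s)\mathbf 1\{p(s)=0\}]=E[p(s)\mathbf 1\{p(s)=0\}]=0.$$

Thus, almost surely, $q$ assigns no weight to blank rows, and

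$$f=\sum_{s:\,p(s)>0}\frac{q(s)}{p(s)}\,p(s,c).$$

The distribution $q$ depends only on the tables of nodes earlier than $z$. It is therefore determined by $p_{N-\{z\}}$, which type $O_z$ knows. This type also knows $m$, and his posterior expectation of $p(s,c)$ is $p(s)m$. The non-negative factors $q(s)/p(s)$ can be taken outside his conditional expectation. We obtain $E[f\mid e_{O_z}]=m$, and hence $E[fm]=E[m^2]$.

Type $R$ knows $f$, and (2) gives $E[m\mid e_R]=f$. Hence $E[fm]=E[f^2]$. It follows that $E[(f-m)^2]=0$.

By Lemma 2(b) and continuity, there is a $c$ for which $f\ne m$ on a non-empty open set. This set has zero probability, so $\mu$ lacks full support. ■

**Proposition 3**

I use the following consequence of de Finetti's theorem (see Aldous (1985)).

> **(F)** If $(Y_z)$ is a bounded, infinite exchangeable sequence of real random variables, then $\operatorname{Av}_zY_z=\lim_{m}\frac1m\sum_{z\le m}Y_z$ exists almost surely. If also $Y_z\ge0$, then almost surely $\operatorname{Av}_zY_z=0$ implies that $Y_z=0$ for all $z$.

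Both claims hold because the sequence is conditionally i.i.d. In each application, $z$ ranges outside a fixed finite set, and exchangeability follows from the symmetry of $\mu$. Only countably many almost-sure statements are used, so I take them to hold together.

Work in the Hilbert space $L^2(p)$, and let $\xi_z=x_z-p(x_z=1)$. For finite $S$, let $P_S$ be conditional expectation given $x_S$, which is an orthogonal projection. For $z\notin S$, let $p_{S,z}$ be the joint table of $(x_S,x_z)$.

Let $G_d$ be the perfect DAG that consists of a clique of size $d$ and two further nodes. These two are not linked to each other, and each has the whole clique as its parents. The DAG $G_1$ has the same belief as the three-node chain and, by Lemma 1, equivalent evidence. In Steps 1–6, $\mu$ rationalizes $G_1$. Call $S$ *admissible* if $\mu$ rationalizes $G_{|S|}$.

*Step 1: Errors average out.* Let $S$ be admissible and let $\varphi$ be a bounded Borel function of the table $p_{S,z}$. I claim that, almost surely,

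$$\operatorname{Av}_z\ \varphi(p_{S,z})\,(I-P_S)\xi_z=0\quad\text{in the norm of }L^2(p). \tag{4}$$

Denote the summand by $\eta_z$, and set $\eta_z=0$ for $z\in S$. For distinct $z,z'\notin S$, the inner product $\langle\eta_z,\eta_{z'}\rangle$ is the objective value of the bet

$$\varphi(p_{S,z})\,\varphi(p_{S,z'})\,\big(x_z-p(x_z=1\mid x_S)\big)\big(x_{z'}-p(x_{z'}=1\mid x_S)\big),$$

defined as zero where $p(x_S)=0$. This bet is determined by the evidence of $G_{|S|}$ on $S\cup\{z,z'\}$, and it is fair under that type's belief. Hence $E_\mu\langle\eta_z,\eta_{z'}\rangle=0$, and

$$E_\mu\Big\|\frac1m\sum_{z\le m}\eta_z\Big\|^2=O(1/m).$$

These bounds are summable along perfect squares, which gives almost-sure convergence along that subsequence. Boundedness of $\eta_z$ extends it to all $m$.

I use (4) for countably many $\varphi$: the indicators of boxes with rational corners, and the functions $\langle\mathbf 1_C,\xi_z\rangle$ for events $C$ determined by $x_S$.

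*Step 2: Each variable is an eigenvector.* Define

$$\Gamma_m g=\frac1m\sum_{z\le m}\langle g,\xi_z\rangle\,\xi_z.$$

Each $\Gamma_m$ is a positive operator with trace at most $\frac14$. By (F), $\langle\Gamma_m g,h\rangle$ converges whenever $g,h$ are indicators of events involving finitely many variables. These indicators span a dense subspace, so $\Gamma_m$ converges weakly to a positive operator $\Gamma$. By Fatou's lemma, its trace is at most $\frac14$. In particular, each eigenspace with a positive eigenvalue is finite-dimensional.

Let $S$ be admissible. Equation (4) with $\varphi=\langle\mathbf 1_C,\xi_z\rangle$ gives $(I-P_S)\Gamma\mathbf 1_C=0$. Thus $\Gamma$ preserves the range of $P_S$. Being self-adjoint, it commutes with $P_S$.

Take $S=\{j\}$. The range of $P_S$ is spanned by $1$ and $\xi_j$, and $\Gamma1=0$. Therefore

$$\Gamma\xi_j=\lambda_j\xi_j,\qquad \lambda_j\|\xi_j\|^2=\operatorname{Av}_z\langle\xi_j,\xi_z\rangle^2,$$

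where I set $\lambda_j=0$ if $\xi_j=0$. By (F), $\lambda_j>0$ if and only if $j$ is active. Correlated variables have the same eigenvalue, because distinct eigenspaces are orthogonal.

*Step 3: Duplicates and independence.* For active $j$, let $J(j)=\{z:\lambda_z=\lambda_j\}$. The variables $x_z$, $z\in J(j)$, span a finite-dimensional space. Choose a basis from among them. Each $x_z$, $z\in J(j)$, is then a $0$–$1$ function of finitely many fixed binary variables. Hence these variables form a *finite* subset of $L^2(p)$.

Let $w_z=\operatorname{Av}_{z'}\mathbf 1\{x_{z'}=x_z\text{ in }L^2(p)\}$. By (F), a variable with $w_z=0$ has no duplicate. So only finitely many $z\in J(j)$ have $w_z=0$. Applying (F) to

$$Y_z=\mathbf 1\{\lambda_z=\lambda_j>0,\ w_z=0\},\qquad z\ne j,$$

shows that no $z\in J(j)-\{j\}$ has $w_z=0$. Every active $j$ belongs to $J(k)$ for some active $k\ne j$. Hence $w_j>0$ for every active $j$, and $j$ has infinitely many duplicates.

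The vectors $\xi_z$ of inactive variables are mutually orthogonal and bounded. Let $g$ be the indicator of an event involving finitely many variables. By Bessel's inequality, the sequence $\mathbf 1\{z\text{ inactive}\}\langle g,\xi_z\rangle^2$ is summable. By (F), it vanishes for all $z$ not involved in $g$. Each inactive variable is thus independent of all the others jointly.

*Step 4: Conditional probabilities are rational.* Let $S$ be admissible and let $j\notin S$ be active. Among the finitely many distinct variables in $J(j)$, let $y_1,\dots,y_r$ be those that have the same joint table with $x_S$ as $x_j$ does. Let $\omega_1,\dots,\omega_r>0$ be their frequencies $w$, normalized to sum to one.

Choose a box with rational corners that contains $p_{S,j}$ and none of the other, finitely many, tables arising from $J(j)$. Use its indicator in (4), and project onto the eigenspace of $\lambda_j$. This projection commutes with $P_S$. It fixes $\xi_z$ for $z\in J(j)$ and annihilates every other $\xi_z$. We obtain $\sum_l\omega_l(I-P_S)y_l=0$. Since $P_Sy_l=P_Sx_j$ for every $l$,

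$$\sum_{l=1}^r\omega_l\,y_l=P_Sx_j. \tag{5}$$

Fix an event $C=\{x_S=s\}$ with $p(C)>0$, and let $v=p(x_j=1\mid C)$. Partition $C$ according to the values of $y_1,\dots,y_r$, and discard null cells. Let $\pi_k$ be the probability of cell $k$ conditional on $C$, and let $M_{lk}\in\{0,1\}$ be the value of $y_l$ on that cell. Then

$$\sum_k M_{lk}\pi_k=v\ \text{ for every } l,\qquad \sum_l\omega_lM_{lk}=v\ \text{ for every } k.$$

The first equation holds because the $y_l$ share a table. The second is (5). Thus $v$ is the value of the zero-sum game with matrix $M$. It is the optimum of a linear program with integer coefficients, and so it is rational.

*Step 5: Parts (i) and (ii).* Suppose $x_j$ and $x_k$ are not independent. Being binary, they are correlated, and both are active. By Step 4, all their conditional probabilities are rational, in both directions.

Unless their correlation is $\pm1$, at least three cells of their joint table are positive. Two positive cells in the same row or column have a rational ratio, and such pairs connect all the positive cells. Since the cells sum to one, all are rational. Together with Step 3, this proves (i).

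If $\mu$ rationalizes all perfect DAGs, every finite $S$ is admissible, including $\varnothing$. Step 4 and the chain rule give (ii).

*Step 6: Part (iii).* The "if" direction is Proposition 2(i). For the converse, suppose $\mu$ is rich and rationalizes all perfect DAGs.

Every non-constant variable is correlated with its negation, and hence is active. Two non-constant variables are either correlated with each other, or independent and both correlated with their product. All non-constant variables therefore share one eigenvalue. By Step 3, there are finitely many distinct variables, so $p$ has a finite support $\Omega$. Let $T=|\Omega|$. The variables separate the points of $\Omega$, so by richness every subset of $\Omega$ is represented by a variable. Write $w(B)$ for the frequency of variables that represent $B\subseteq\Omega$.

I claim that $p$ is uniform on $\Omega$ and that $w(B)$ depends only on $|B|$. This is trivial for $T=1$, so let $T\ge2$.

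Apply (5) with $S=\varnothing$, where $x_j$ is the indicator of a point of minimal probability. Each $y_l$ is then the indicator of such a point. Their weighted sum is a positive constant, so every point is among them. Hence $p$ is uniform.

Next, fix distinct points $o,o'\in\Omega$. Let $S$ consist of indicators of the other $T-2$ points. The partition generated by $x_S$ consists of $\{o,o'\}$ and singletons. Let $B$ contain $o$ but not $o'$, and let $B'$ be obtained by exchanging the two points. These are the only two sets that have $B$'s joint table with $x_S$. Choose $j\notin S$ that represents $B$. Evaluating (5) at $o$ gives

$$\frac{w(B)}{w(B)+w(B')}=\frac12.$$

So $w$ is invariant to transpositions, which proves the claim.

Finally, label the points of $\Omega$ by $1,\dots,T$, uniformly at random. Each variable becomes a column in $\{0,1\}^T$, and $p$ is the empirical distribution of the rows. Given $T$, the columns are exchangeable. By de Finetti's theorem, they are i.i.d. conditional on their limiting frequencies $w$. Since $w$ depends only on the column sum, the columns are independent uniform shuffles conditional on $T$, $w$ and all column sums. Thus $\mu$ is a coincidence prior. ■

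**Proposition 4**

(i) Suppose the families of $R'$ are cliques in $R$. By Lemma 1, $e_R(p)$ determines $e_{R'}(p)$, and hence $a_{R'}$. Using (2) twice,

$$V_\mu(R')=E_\mu\sum_xp_R(x)u(a_{R'},x)\le E_\mu\sum_xp_R(x)u(a_R,x)=V_\mu(R).$$

(ii) If the skeleton of $R$ contains that of $R'$, then the families of $R'$ are cliques in $R$, and (i) applies.

Otherwise, some $i,j$ are linked in $R'$ but not in $R$. By Lemma 2(a), there is an event $B$, determined by $(x_i,x_j)$, such that $p(B)\ne p_R(B)$ at $p=p^{ij}$. Choose $\tau$ strictly between these two numbers. Let the DM choose between a payoff of zero and the bet $\mathbf 1_B-\tau$.

Type $R'$ knows $p(B)$ by Lemma 1, so (2) implies $p_{R'}(B)=p(B)$ almost surely. He therefore chooses optimally. Type $R$ chooses the strictly inferior action on a neighborhood of $p^{ij}$. Full support gives $V_\mu(R)<V_\mu(R')$.

(iii) Use the same construction with Lemma 2(b) and an event determined by $x_z$. The empty DAG has the correct marginal over $x_z$ at every $p$. ■

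**Proposition 5**

(i) Number the nodes so that the action is first and parents precede children. I show by induction on $i\ge2$ that the tables of node $i$ under $\alpha K$ and $\beta K$ coincide almost surely. The two distributions have the same support, so they have the same blank rows. If $1\in R(i)$, the table does not depend on the action frequency.

Suppose $1\notin R(i)$. Fix a value $s$ of $x_{R(i)}$ and a value $c$ of $x_i$. For $\gamma\in\{\alpha,\beta\}$, define

$$d_\gamma=(\gamma K)(s),\qquad h_\gamma=(\gamma K)(s,c),\qquad k_\gamma=h_\gamma/d_\gamma,$$

with $k_\gamma=1/|X_i|$ when $d_\gamma=0$. Also let

$$q_\gamma=\sum_a\gamma(a)\,K_R^\alpha(x_{R(i)}=s\mid a).$$

This depends only on the tables of nodes $2,\dots,i-1$. By the induction hypothesis, it is almost surely unchanged if $K_R^\alpha$ is replaced by $K_R^\beta$. Thus the DM knows both $q_\alpha$ and $q_\beta$ at either frequency.

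Let $e^\alpha=e_R(\alpha K)$. Dividing (2) by $\alpha(a)$ gives $E[K\mid e^\alpha]=K_R^\alpha$. Hence, for both values of $\gamma$,

$$E[d_\gamma\mid e^\alpha]=q_\gamma,\qquad E[h_\gamma\mid e^\alpha]=q_\gamma k_\alpha.$$

Define the quadratic score

$$L_\gamma(k)=2kh_\gamma-k^2d_\gamma=d_\gamma\big(k_\gamma^2-(k-k_\gamma)^2\big).$$

Then $E[L_\gamma(k_\alpha)\mid e^\alpha]=q_\gamma k_\alpha^2$. Consequently,

$$B_\alpha=q_\alpha L_\beta(k_\alpha)-q_\beta L_\alpha(k_\alpha)$$

has zero expectation. By the same argument at $\beta$, so does $B_\beta=q_\beta L_\alpha(k_\beta)-q_\alpha L_\beta(k_\beta)$. But

$$B_\alpha+B_\beta=-(q_\alpha d_\beta+q_\beta d_\alpha)(k_\alpha-k_\beta)^2.$$

The right-hand side must therefore vanish almost surely. If the row is not blank, then $d_\alpha,d_\beta>0$. Also $q_\alpha>0$, because $p(x)>0$ implies $p_R(x)>0$. Hence $k_\alpha=k_\beta$, which completes the induction.

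(ii) Suppose $K_R^\alpha\ne K_R^\beta$ for some $K\in\mathcal K$. By continuity, they differ on a neighborhood of $K$. By (i), this neighborhood is null under any prior that rationalizes $R$ at both frequencies. So $K$ lies outside the support of any such prior.

Conversely, fix $K\in\mathcal K$ and suppose $K_R^\alpha=Q$ for all strictly positive $\alpha$. For small $\varepsilon>0$, the environment $K'=Q-\varepsilon(K-Q)$ is strictly positive. At every $\alpha$, the distributions $\alpha K$ and $\alpha Q=(\alpha K)_R$ have the same tables. By the linearity of (3), so does $\alpha K'$.

The prior that gives $K$ probability $\varepsilon/(1+\varepsilon)$ and $K'$ the rest has mean $Q$, and its evidence is constant at each $\alpha$. It therefore rationalizes $R$ at every $\alpha$. Mix these priors, with positive weights, over a countable dense subset of $\mathcal K$. ■
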